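\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,mathtools}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\II}{\mathbb{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\tu}{\overline{\tau}}
\newcommand{\tl}{\underline{\tau}}
\DeclareMathOperator{\sgn}{sgn}

\title[The exact region determined by $\delta$, $\omega$ and $\tau$]{The exact region determined by the two diagonal sections of a copula and Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine all triples formed by the diagonal section, the opposite diagonal section and Kendall's tau of a bivariate copula.
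For every attainable pair of sections, the values of Kendall's tau fill a closed interval whose endpoints are explicit integrals.
This interval has length at most $\frac47$, and the constant is sharp.
Blomqvist's beta, Spearman's footrule $\phi$ and Gini's gamma depend only on the two sections, so the recently found $(\beta,\phi,\tau)$-region is a projection of our region.
As an application we compute the $(\beta,\phi,\gamma,\tau)$-region over all copulas, over exchangeable copulas and over radially symmetric copulas.
The first of these is convex, while the other two are strictly smaller and not convex.
The proof reduces the optimization of Kendall's tau to a pointwise linear program and four optimal transport problems.
\end{abstract}

\maketitle

\section{Introduction}

A rank correlation coefficient reduces the dependence between two continuous random variables to one number, and several such numbers computed from the same distribution cannot vary freely.
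The set of their joint values, called their exact region, shows how much is known about one coefficient once the others are given.
Three classical coefficients, Blomqvist's beta, Spearman's footrule and Gini's gamma, involve only the values of the underlying copula on the two diagonals of the unit square.
Here we prescribe all of these values and find exactly what they imply about Kendall's tau.

Let $\II\coloneqq[0,1]$ and let $\CC$ be the set of \emph{copulas}, that is, of distribution functions of random points in $\II^2$ whose coordinates are uniformly distributed; see \cite{Nels}.
A copula is \emph{exchangeable} if its mass distribution is invariant under $(u,v)\mapsto(v,u)$, and \emph{radially symmetric} if it is invariant under $(u,v)\mapsto(1-u,1-v)$.
The \emph{diagonal section} and the \emph{opposite diagonal section} of $C\in\CC$ are $\delta_C(u)\coloneqq C(u,u)$ and $\omega_C(u)\coloneqq C(u,1-u)$.
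Blomqvist's beta, Spearman's footrule, Gini's gamma and Kendall's tau are
\begin{equation}\label{eq:coefficients}
\begin{aligned}
\beta(C)&\coloneqq4\delta_C(\tfrac12)-1, &
\phi(C)&\coloneqq6\int_0^1\delta_C(u)\de u-2,\\
\gamma(C)&\coloneqq4\int_0^1\bigl(\delta_C(u)+\omega_C(u)\bigr)\de u-2,\qquad &
\tau(C)&\coloneqq4\int_{\II^2}C\de C-1.
\end{aligned}
\end{equation}

The exact region of Kendall's tau and Spearman's rho was found by Schreyer et al.\ \cite{ScPaTr}.
The regions of $\tau$ with $\phi$ and with $\gamma$ are due to Kokol Bukov\v{s}ek and Stopar \cite{KoSt}, and those of Spearman's rho with $\phi$ and with $\gamma$ were obtained in \cite{AnRo,AnRoSt}.
For three coefficients, the $(\beta,\phi,\gamma)$-region is given in \cite{KoMo} and the $(\phi,\gamma,\tau)$-region in \cite{KoLaMoSt}.
Our starting point is the theorem of Ferbar Tratar et al.\ \cite[Theorem~1.1]{FeEtAl}, by which the $(\beta,\phi,\tau)$-region is described by
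\begin{equation}\label{eq:source}
|\beta|\le1,\qquad \tfrac3{16}(1+\beta)^2-\tfrac12\le\phi\le1-\tfrac38(1-\beta)^2,\qquad \tfrac43\phi-\tfrac13\le\tau\le\tfrac23\phi+\tfrac13 .
\end{equation}
Replacing $\beta$ by the whole diagonal section does not change these bounds on $\tau$, because they are attained by the Bertino copula and by the diagonal copula with that section \cite{FrNe,NeFr}.
Copulas with both sections prescribed were constructed in \cite{DeDeUb}, and their existence is the subject of \cite{AmEtAl,FeUb}.
As far as we know, the range of Kendall's tau over such copulas has not been determined.

In this paper we describe the infinite-dimensional region
\[
\Omega_{\delta,\omega,\tau}\coloneqq\{(\delta_C,\omega_C,\tau(C))\mid C\in\CC\}.
\]
We encode two functions $\delta,\omega\colon\II\to\RR$ by four functions of $t\in[0,\frac12]$,
\begin{equation}\label{eq:corner}
\begin{aligned}
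m_1(t)&\coloneqq\delta(t), & m_2(t)&\coloneqq t-\omega(1-t),\\
m_3(t)&\coloneqq2t-1+\delta(1-t),\qquad & m_4(t)&\coloneqq t-\omega(t).
\end{aligned}
\end{equation}
For the sections of a copula, these are the masses of the squares of side $t$ in the corners $(0,0)$, $(1,0)$, $(1,1)$ and $(0,1)$, which we number $1,2,3,4$.
Indices are read modulo $4$, we write $x_+\coloneqq\max\{x,0\}$, and $\int f$ stands for $\int_0^{1/2}f(t)\de t$.
We call $(m_1,m_2,m_3,m_4)$ \emph{admissible} if the four functions are Lipschitz and, for every $i$,
\begin{enumerate}
\item[(A1)] $m_i(0)=0$ and $m_i(t)+m_{i+1}(t)\le t$, with equality at $t=\frac12$;
\item[(A2)] $0\le m_i'\le2$, $m_i'+m_{i+1}'\le3$ and $m_1'+m_2'+m_3'+m_4'\le4$ almost everywhere.
\end{enumerate}
For an admissible quadruple let $p\coloneqq m_1+m_3$, $q\coloneqq m_2+m_4$, $c\coloneqq1-4t+p+q$ and
\begin{align*}
w_i&\coloneqq\min\bigl\{2-|1-m_{i-1}'|-|1-m_{i+1}'|,\ 4-m_{i-1}'-2m_i'-m_{i+1}'\bigr\},\\
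E_i&\coloneqq2\int(m_i-m_{i+2})_+\,w_i .
\end{align*}
The boundary functionals of our region are
\begin{equation}\label{eq:bounds}
\tl\coloneqq-4\int q+2\int c\,p'-E_1-E_3,\qquad
\tu\coloneqq4\int p-2\int c\,q'+E_2+E_4 .
\end{equation}
We can now state the main result.

\begin{theorem}[Exact $(\delta,\omega,\tau)$-region]\label{thm:main}
Let $\delta,\omega\colon\II\to\RR$ and $\tau\in\RR$.
There is a copula $C$ with $\delta_C=\delta$, $\omega_C=\omega$ and $\tau(C)=\tau$ if and only if the quadruple \eqref{eq:corner} is admissible and
\[
\tl\le\tau\le\tu .
\]
In this case $C$ can be chosen exchangeable if $m_2=m_4$, and both exchangeable and radially symmetric if also $m_1=m_3$.
\end{theorem}

The new content of Theorem~\ref{thm:main} is the range of $\tau$.
In view of \cite{AmEtAl,FeUb} we claim no novelty for the existence criterion, which comes out of the same proof.
We show in Corollary~\ref{cor:width} that the largest possible value of $\tu-\tl$ is $\frac47$.

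Theorem~\ref{thm:main} turns the joint region of $\tau$ and any coefficients determined by the two sections into a problem about functions of one variable.
We solve this problem for $\beta$, $\phi$ and $\gamma$.
In the coordinates
\[
P\coloneqq\tfrac12(1+\beta),\qquad Q\coloneqq\tfrac12(1-\beta),\qquad F\coloneqq\tfrac23\phi+\tfrac13,\qquad G\coloneqq F-\gamma,
\]
the $(\beta,\phi,\gamma)$-region of \cite{KoMo} takes the form
\begin{equation}\label{eq:hexagon}
|\beta|\le1,\quad \tfrac12P^2\le F\le1-Q^2,\quad \tfrac12Q^2\le G\le1-P^2,\quad \tfrac12\le F+G\le1 .
\end{equation}
On this region put $H\coloneqq\sqrt{2(1-F-G)}\in[0,1]$ and
\begin{align*}
U&\coloneqq\min\{F,\ 1-2G,\ 1-2G+F-P^2\}, & U_s&\coloneqq\min\{U,\ 1-2G-\tfrac12(H-Q)_+^2\},\\
L&\coloneqq\max\{-G,\ 2F-1,\ 2F-1-G+Q^2\}, & L_s&\coloneqq\max\{L,\ 2F-1+\tfrac12(H-P)_+^2\}.
\end{align*}

\begin{theorem}[Exact $(\beta,\phi,\gamma,\tau)$-regions with and without symmetry]\label{thm:four}
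A point $(\beta,\phi,\gamma,\tau)\in\RR^4$ is attained
\begin{enumerate}
\item[(a)] by a copula if and only if \eqref{eq:hexagon} holds and $L\le\tau\le U$;
\item[(b)] by an exchangeable copula if and only if \eqref{eq:hexagon} holds and $L\le\tau\le U_s$;
\item[(c)] by a radially symmetric copula if and only if \eqref{eq:hexagon} holds and $L_s\le\tau\le U_s$.
\end{enumerate}
In \textup{(c)} the copula can be chosen exchangeable as well.
\end{theorem}

The region in (a) is asked for in \cite[Section~5]{FeEtAl}, and it projects onto \eqref{eq:source}, see Remark~\ref{rem:source}.
Parts (b) and (c) show an effect that is absent for $(\beta,\phi,\tau)$.
Every point of \eqref{eq:source} is attained by a copula with both symmetries \cite[Remark~4.1]{FeEtAl}, whereas the values of the four coefficients together can rule out either symmetry.

The proof of Theorem~\ref{thm:main} orders the points of $\II^2$ by the value of $t$ at which they enter a corner square.
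This is an analogue, for four corners at once, of counting the inversions of a permutation along its diagonal, as in \cite{Bian}.
It writes Kendall's tau as the sum of three terms.
The first is determined by the sections, the second is linear and can be maximized separately for each $t$, and the third is nonpositive.
We make the third term vanish by the usual exchange argument of optimal transport, see \cite{GaMc}.

Section~\ref{sec:prelim} fixes notation and shows that the sections of a copula are admissible.
Section~\ref{sec:realize} gives the decomposition of Kendall's tau and constructs the extremal copulas.
Theorem~\ref{thm:main} and the constant $\frac47$ are proved in Section~\ref{sec:proof}, and Theorem~\ref{thm:four} in Section~\ref{sec:four}.
In Section~\ref{sec:conclusion} we compare the bounds and mention two remaining questions.

\section{Preliminaries}\label{sec:prelim}

Relations involving derivatives or densities are meant almost everywhere.
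For an admissible quadruple we write
\[
m\coloneqq p+q,\qquad h_i\coloneqq t-m_i-m_{i+1},\qquad h\coloneqq\sum_{i=1}^4h_i=4t-2m,\qquad r\coloneqq4-m'=-c' .
\]
These functions are nonnegative and $m+h+c=1$.
As $t$ runs from $0$ to $\frac12$, the function $m$ increases from $0$ to $1$ and $c$ decreases from $1$ to $0$.
By (A1), $m_i-m_{i+2}$ vanishes at both ends of $[0,\frac12]$.
In particular, every admissible quadruple arises through \eqref{eq:corner} from exactly one pair $(\delta,\omega)$.
For the values of $\beta,\phi,\gamma$ that \eqref{eq:coefficients} assigns to this pair we have
\begin{equation}\label{eq:PQFG}
P=p(\tfrac12),\quad Q=q(\tfrac12),\quad F=4\int p,\quad G=4\int q,\quad \tfrac12H^2=1-4\int m=\int h\,m'.
\end{equation}

The \emph{reflection} $(u,v)\mapsto(1-u,v)$ changes the sign of Kendall's tau and replaces the quadruple $(m_1,m_2,m_3,m_4)$ by $(m_2,m_1,m_4,m_3)$.
It preserves admissibility and \eqref{eq:hexagon}, and it interchanges
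\begin{equation}\label{eq:reflection}
(P,F,\tu,U,U_s)\quad\text{and}\quad(Q,G,-\tl,-L,-L_s).
\end{equation}
It will therefore be enough to treat upper bounds.

In Section~\ref{sec:four} we use the following result of \cite[Theorem~4]{KoSt} and \cite[Lemma~4.1]{KoLaMoSt}.

\begin{proposition}[Known upper bounds]\label{prop:known}
The coefficients of every copula satisfy $\tau\le\frac23\phi+\frac13=F$ and $\tau\le-\frac43\phi+2\gamma+\frac13=1-2G$.
\end{proposition}

Let side $j$ of $\II^2$ join the corners $j$ and $j+1$.
The distances of $(u,v)$ from the four sides are $d_1=v$, $d_2=1-u$, $d_3=1-v$ and $d_4=u$.
A \emph{label} is a tuple $(i,j,a,b)$ consisting of a corner $i$, a side $j\in\{i-1,i\}$ and numbers $0\le a\le b\le\frac12$.
We denote by $k$ the other side through the corner $i$.
The label represents the point with $d_j=a$ and $d_k=b$, for which $i$ is a nearest corner and $j$ a nearest side.
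Every point has a label, and breaking ties by a fixed rule makes it a Borel function of the point.
Hence every copula is the distribution function of the point $Z$ represented by some random label $(I,J,A,B)$, whose other side we denote by $K$.

For any random label and $t<\frac12$ we have
\begin{equation}\label{eq:events}
\begin{aligned}
\{d_{i-1}(Z)\le t,\ d_i(Z)\le t\}&=\{I=i,\ B\le t\},\\
\{d_j(Z)\le t\}&=\{J=j,\ A\le t\}\cup\{K=j,\ B\le t\},
\end{aligned}
\end{equation}
and the union is disjoint.
Suppose that $Z$ has uniform coordinates.
Then $A$ and $B$ are absolutely continuous, since each of them always equals one of the four uniform variables $d_j(Z)$.
We let $x_i$ be the density of $B$ on the event $\{I=i,\,J=i\}$ and $y_i$ its density on $\{I=i,\,J=i-1\}$.
These densities are not normalized: each integrates to the probability of its event.

\begin{lemma}[Sections of a copula]\label{lem:necessary}
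The quadruple of every copula is admissible.
For any random label representing the copula we have
\begin{equation}\label{eq:splitting}
x_i\ge0,\qquad y_i\ge0,\qquad x_i+y_i=m_i',\qquad y_i+x_{i+1}\le1\qquad(i=1,\dots,4)
\end{equation}
and
\begin{equation}\label{eq:side}
\PP(J=j,\ A\le t<B)=h_j(t).
\end{equation}
\end{lemma}

\begin{proof}
The first line of \eqref{eq:events} gives $m_i(t)=\int_0^t(x_i+y_i)$.
By the second line, the density of $A$ on $\{J=j\}$ is $g_j\coloneqq1-y_j-x_{j+1}$.
This proves \eqref{eq:splitting}.
The density of $B$ on $\{J=j\}$ is $x_j+y_{j+1}$, so the probability in \eqref{eq:side} equals
\begin{equation}\label{eq:difference}
\int_0^t(g_j-x_j-y_{j+1})=t-m_j(t)-m_{j+1}(t).
\end{equation}
This probability is nonnegative and vanishes at $t=\frac12$, which gives (A1).
Condition (A2) follows from \eqref{eq:splitting}, because $x_i,y_i\le1$, $m_i'+m_{i+1}'=x_i+(y_i+x_{i+1})+y_{i+1}$ and $m'=\sum_i(y_i+x_{i+1})$.
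\end{proof}

A \emph{splitting} of an admissible quadruple is any family of measurable functions $x_i,y_i$ satisfying \eqref{eq:splitting}.
Its \emph{imbalance} is the function $\sigma\coloneqq y_1-x_1+x_3-y_3$.

\section{Realizing the upper bound \texorpdfstring{$\tu$}{}}\label{sec:realize}

The \emph{sign} of two points $(u,v)$ and $(\tilde u,\tilde v)$ is $\sgn\bigl((u-\tilde u)(v-\tilde v)\bigr)$, and the points are \emph{discordant} if it is $-1$.
Kendall's tau is the expected sign of two independent points drawn from the copula \cite[Section~5.1.1]{Nels}.
We call two labels $(i,j,a,b)$ and $(\tilde\imath,\tilde\jmath,\tilde a,\tilde b)$ \emph{linked} if
\[
j=\tilde\jmath,\qquad \tilde a<b\qquad\text{and}\qquad a<\tilde b .
\]
Exchanging $a$ and $\tilde a$ in two linked labels again produces two labels.

\begin{lemma}[Decomposition of Kendall's tau]\label{lem:tau}
Let a random label represent the copula $C$, and let $R$ be the probability that two independent copies of it are linked and represent discordant points.
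Then
\[
\tau(C)=4\int p-2\int c\,q'+2\int(m_2-m_4)\,\sigma-2R .
\]
\end{lemma}

\begin{proof}
Mark the second copy by a tilde, and modify the sign by giving it the value $1$ on all linked pairs.
The modified sign has expectation $\tau(C)+2R$.
It is symmetric in the two copies, and $B\ne\tilde B$ almost surely, so this expectation is twice the contribution of the event $\{\tilde B>B\}$.

Condition on the first label being $(i,j,a,t)$ with $t<\frac12$.
The unmodified sign is
\[
(-1)^{i+1}\sgn\bigl(d_j(\tilde Z)-a\bigr)\sgn\bigl(d_k(\tilde Z)-t\bigr).
\]
The event $\{\tilde B>t\}$ has probability $1-m(t)$, and on it $\tilde Z$ lies within distance $t$ of at most one side.
By \eqref{eq:side} there are three cases, up to null sets.
\begin{itemize}
\item With probability $h_j(t)$ we have $d_j(\tilde Z)<t$. The labels are linked, and the modified sign is $1$.
\item With probability $h_k(t)$ we have $d_k(\tilde Z)<t$. The labels are not linked, and the sign is $(-1)^i$ because $d_j(\tilde Z)>t\ge a$.
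\item Otherwise both distances exceed $t$. The labels are not linked, and the sign is $(-1)^{i+1}$.
\end{itemize}
The conditional contribution is thus $1-m-2h_k$ for odd $i$ and $-(1-m)+2(h_{i-1}+h_i)$ for even $i$.
Integrating over the first label gives
\begin{equation}\label{eq:raw}
\begin{aligned}
\tau(C)+2R={}&2\int(1-m)(p'-q')-4\sum_{i=1,3}\int(h_{i-1}x_i+h_iy_i)\\
&+4\sum_{i=2,4}\int(h_{i-1}+h_i)\,m_i' .
\end{aligned}
\end{equation}
Since $h_{i-1}-h_i=m_{i+1}-m_{i-1}$, we have
\[
2\sum_{i=1,3}(h_{i-1}x_i+h_iy_i)=\sum_{i=1,3}(h_{i-1}+h_i)\,m_i'-(m_2-m_4)\,\sigma .
\]
Moreover, $h_{i-1}+h_i=2t-m-(m_i-m_{i+2})$ and $\int(m_i-m_{i+2})(m_i'-m_{i+2}')=0$.
So in both sums we may replace $h_{i-1}+h_i$ by $2t-m$ without changing the integral.
The right-hand side of \eqref{eq:raw} becomes
\[
2\int(1-2t)\,p'-2\int(1-4t+m)\,q'+2\int(m_2-m_4)\,\sigma,
\]
and integration by parts turns the first term into $4\int p$.
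\end{proof}

We first maximize the term containing $\sigma$.

\begin{proposition}[An optimal splitting]\label{prop:splitting}
Every splitting of an admissible quadruple satisfies
\[
2\int(m_2-m_4)\,\sigma\le E_2+E_4,
\]
and there is a splitting for which equality holds.
\end{proposition}

\begin{proof}
Fix $t$ at which (A2) holds, and put $\nu_i\coloneqq1-|1-m_i'|\ge0$.
Writing $m_1'=x_1+y_1$ and $m_3'=x_3+y_3$ with all summands in $[0,1]$ amounts to choosing
\[
y_1-x_1\in[-\nu_1,\nu_1]\qquad\text{and}\qquad x_3-y_3\in[-\nu_3,\nu_3].
\]
The upper constraints on the other four unknowns in \eqref{eq:splitting} are $x_2\le1-y_1$, $y_2\le1-x_3$, $x_4\le1-y_3$ and $y_4\le1-x_1$.
Hence the choice extends to a solution of \eqref{eq:splitting} if and only if
\[
m_2'\le2-y_1-x_3=2-\tfrac12(p'+\sigma)\qquad\text{and}\qquad m_4'\le2-x_1-y_3=2-\tfrac12(p'-\sigma).
\]
The possible values of $\sigma$ are therefore exactly those with $-w_4\le\sigma\le w_2$, and the inequality follows.

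Such values exist.
Indeed, since $\nu_i=m_i'-2(m_i'-1)_+$, the number $\frac12(w_2+w_4)$ is one of
\[
\nu_1+\nu_3,\qquad 4-m',\qquad 2-m_l'-(m_1'-1)_+-(m_3'-1)_+\quad(l=2,4),
\]
and all of these are nonnegative by (A2).
To obtain equality, take $\sigma=w_2$ where $m_2\ge m_4$ and $\sigma=-w_4$ elsewhere.
Divide $\sigma$ between $y_1-x_1$ and $x_3-y_3$ in proportion to $\nu_1$ and $\nu_3$, both parts being zero if $\nu_1=\nu_3=0$.
Then set $x_2=\min\{m_2',1-y_1\}$ and $x_4=\min\{m_4',1-y_3\}$.
These choices are measurable in $t$ and determine the required splitting.
\end{proof}

Next we show that the term $R$ can be made zero whatever the splitting is.

\begin{proposition}[Realizing a splitting]\label{prop:realize}
For every splitting of an admissible quadruple there is a random label that represents a copula with this quadruple, has the given densities $x_i,y_i$, and satisfies $R=0$.
\end{proposition}

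\begin{proof}
Fix a side $j$.
The labels with second entry $j$ form a compact space.
Let $\mathcal M_j$ be the set of finite measures on this space under which $a$ has density $g_j=1-y_j-x_{j+1}$, while $b$ has density $x_j$ on $\{i=j\}$ and $y_{j+1}$ on $\{i=j+1\}$.

The set $\mathcal M_j$ is not empty.
By \eqref{eq:difference}, which holds for every splitting, and by (A1), the measures with densities $g_j$ and $x_j+y_{j+1}$ have the same total mass, and the first has the larger distribution function.
Their quantile coupling is therefore concentrated on $\{a\le b\}$.
Choosing $i=j$ or $i=j+1$ with probabilities proportional to $x_j(b)$ and $y_{j+1}(b)$ gives an element of $\mathcal M_j$.

Since $\mathcal M_j$ is weakly compact, some $\mu_j\in\mathcal M_j$ maximizes the integral of $uv$, where $(u,v)$ is the represented point.
We claim that no two labels in the support of $\mu_j$ are linked and discordant.

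Suppose that two such labels exist.
Both conditions are open, so the labels have neighbourhoods $N$ and $\tilde N$ such that every pair in $N\times\tilde N$ is linked and discordant.
These neighbourhoods are disjoint, and $\varepsilon\coloneqq\min\{\mu_j(N),\mu_j(\tilde N)\}>0$.
Draw two independent labels from the normalized restrictions of $\mu_j$ to $N$ and $\tilde N$, and exchange their entries $a$ and $\tilde a$.
Subtract from $\mu_j$ the laws of the two old labels and add the laws of the two new ones, each with weight $\varepsilon$.
The distributions of $a$ and of $(i,b)$ do not change, so the result lies in $\mathcal M_j$.
For fixed $j$, one coordinate of the represented point is a function of $a$ and the other is a function of $(i,b)$.
The exchange thus replaces the points $(u,v),(\tilde u,\tilde v)$ by $(u,\tilde v),(\tilde u,v)$, and it increases the integral of $uv$ by
\[
-\varepsilon\,\mathbb E\bigl[(u-\tilde u)(v-\tilde v)\bigr]>0 .
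\]
This contradiction proves the claim.

The measure $\mu_1+\mu_2+\mu_3+\mu_4$ has total mass $m(\frac12)=1$, so it is the law of a random label.
By \eqref{eq:events}, $\PP(d_j(Z)\le t)=\int_0^t(g_j+y_j+x_{j+1})=t$ for all $j$ and all $t<\frac12$.
Hence $Z$ has uniform coordinates.
Again by \eqref{eq:events}, its corner masses are the given functions $m_i$, and the claim shows that $R=0$.
\end{proof}

\section{Proof of the main result and a corollary}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The quadruple of a copula $C$ is admissible by Lemma~\ref{lem:necessary}, and $\tau(C)\le\tu$ by Lemma~\ref{lem:tau} and Proposition~\ref{prop:splitting}.
Conversely, let an admissible quadruple be given.
Applying Proposition~\ref{prop:realize} to an optimal splitting yields a copula with this quadruple, and its Kendall's tau is $\tu$ by Lemma~\ref{lem:tau}.

We now show that this copula can be given the symmetries of the quadruple.
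Let $\Gamma_0$ be the group formed by the identity and the maps sending $(u,v)$ to $(v,u)$, $(1-v,1-u)$ and $(1-u,1-v)$.
It acts on labels, quadruples and splittings by permuting corners and sides, and it preserves both linkedness and discordance.
Suppose that the quadruple is invariant under a subgroup $\Gamma$ of $\Gamma_0$.
The image of the random label just constructed under an element of $\Gamma$ has the same quadruple, the same Kendall's tau and $R=0$.
By Lemma~\ref{lem:tau} its splitting is optimal as well.
The constraints \eqref{eq:splitting} and the imbalance are linear, so averaging over $\Gamma$ gives an optimal splitting that is $\Gamma$-invariant.

Repeat the proof of Proposition~\ref{prop:realize} with this splitting.
Only the identity of $\Gamma_0$ maps some side to itself.
We may therefore choose $\mu_j$ for one side in each $\Gamma$-orbit and define the remaining measures as its images.
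These images lie in the corresponding sets $\mathcal M_j$, and their supports contain no linked discordant pairs.
The resulting copula is $\Gamma$-invariant and attains $\tu$.

Conjugation by the reflection maps $\Gamma_0$ to itself, so by \eqref{eq:reflection} the corresponding statements hold for $\tl$.
Convex combinations of the two extremal copulas keep the sections and the $\Gamma$-invariance.
Their Kendall's tau is a polynomial in the weight, so it takes every value in $[\tl,\tu]$.
The theorem follows by taking for $\Gamma$ the trivial group, the group generated by $(u,v)\mapsto(v,u)$ if $m_2=m_4$, and $\Gamma_0$ if also $m_1=m_3$.
\end{proof}

\begin{corollary}[Largest spread of Kendall's tau]\label{cor:width}
If two copulas $C_1$ and $C_2$ agree on both diagonals, then $|\tau(C_1)-\tau(C_2)|\le\frac47$.
Equality is possible.
\end{corollary}

\begin{proof}
We have $4\int m=\int m\,(m'+r)=\frac12+\int m\,r$ and $\int c\,m'=\int m\,r$, so
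\begin{equation}\label{eq:width}
\tu-\tl=\frac12-\int m\,r+E_1+E_2+E_3+E_4 .
\end{equation}
Put $e\coloneqq|m_2-m_4|$.
Where $m_2>m_4$, we have $w_2\le p'\le m'-e'$ and $w_2\le4-p'-2m_2'=r-e'$.
The same bounds $m'-e'$ and $r-e'$ hold for $w_4$ where $m_4>m_2$.
Since $\int e\,e'=0$, it follows that $E_2+E_4\le2\int e\min\{m',r\}$.
We estimate $E_1+E_3$ in the same way and obtain, with $f\coloneqq|m_1-m_3|+|m_2-m_4|$,
\[
\tu-\tl\le\frac12+\int(2f-m)\min\{m',r\}.
\]
Clearly $f\le m$, and $f+m=2\max\{m_1,m_3\}+2\max\{m_2,m_4\}\le2t$ by (A1).
Hence
\[
2f-m\le\min\{m,\ 1-c-2m\}\le\psi(m)+\bigl(\tfrac17-c\bigr)_+,\qquad \psi(s)\coloneqq\bigl(\min\{s,\tfrac67-2s\}\bigr)_+ .
\]
As $r=-c'$, we conclude that
\[
\tu-\tl\le\frac12+\int\psi(m)\,m'+\int\bigl(\tfrac17-c\bigr)_+\,r=\frac12+\frac3{49}+\frac1{98}=\frac47 .
\]

For equality, consider the copula supported on the graph of $u\mapsto u+\frac27\pmod 1$.
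Its Kendall's tau is $1-4\cdot\frac27\cdot\frac57=\frac9{49}$, and its corner masses are
\[
m_1=m_3=\bigl(t-\tfrac27\bigr)_+,\qquad m_2=\min\bigl\{\bigl(2t-\tfrac27\bigr)_+,\tfrac27\bigr\},\qquad m_4=\bigl(2t-\tfrac57\bigr)_+ .
\]
Thus $E_1=E_3=0$ and $4\int q=\frac{20}{49}$.
For $t\ge\frac27$ we have $c=(\frac57-2t)_+$, so $2\int c\,p'=\frac1{49}$.
By Theorem~\ref{thm:main}, another copula with the same sections has Kendall's tau $\tl=-\frac{19}{49}$.
The difference is $\frac{28}{49}=\frac47$.
\end{proof}

\begin{example}\label{ex:product}
For the sections of a radially symmetric copula all $E_i$ vanish, and \eqref{eq:width} reduces to $\tu-\tl=1-F-G=\frac13-\frac43\phi+\gamma$.
The independence copula $\Pi(u,v)=uv$ has $m_i=t^2$ and $c=(1-2t)^2$, so $\tu=-\tl=\frac13-\frac16$.
The values of Kendall's tau over the copulas that agree with $\Pi$ on both diagonals therefore form the interval $[-\frac16,\frac16]$.
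\end{example}

\section{The regions determined by \texorpdfstring{$\beta$, $\phi$, $\gamma$ and $\tau$}{beta, phi, gamma and tau}}\label{sec:four}

To prove Theorem~\ref{thm:four} we maximize $\tu$ for given $P$, $F$ and $G$.
We name the four candidate bounds
\[
T_1\coloneqq F,\qquad T_2\coloneqq1-2G,\qquad T_3\coloneqq T_2+F-P^2,\qquad T_4\coloneqq T_2-\tfrac12(H-Q)_+^2,
\]
so that $U=\min\{T_1,T_2,T_3\}$ and $U_s=\min\{U,T_4\}$.
Integration by parts and \eqref{eq:PQFG} give
\begin{gather}
F-2\int q\,r=F-2\int c\,q'=T_3-2\int p\,q'=T_2-\int h\,p',\label{eq:parts}\\
\int(4t-2p-2Q)\,p'=2P-F-P^2-2PQ=P^2-F.\label{eq:T3}
\end{gather}

\begin{lemma}[Upper bounds]\label{lem:upper}
Every admissible quadruple satisfies \eqref{eq:hexagon} and $\tu\le U$.
If $m_2=m_4$, then $\tu\le U_s$.
\end{lemma}

\begin{proof}
By (A1) and (A2) we have $(P-2+4t)_+\le p\le\min\{2t,P\}$, the same inequalities for $q$ and $Q$, and $(4t-1)_+\le m\le2t$.
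Integrating them gives \eqref{eq:hexagon}.

Since $\tu$ is attained by a copula, Proposition~\ref{prop:known} gives $\tu\le\min\{T_1,T_2\}$.
From $w_2,w_4\le p'$ and \eqref{eq:parts} we get $\tu\le T_2-\int(h-2|m_2-m_4|)\,p'$.
Here
\[
h-2|m_2-m_4|=4t-2p-4\max\{m_2,m_4\}\ge4t-2p-2Q,
\]
so $\tu\le T_3$ by \eqref{eq:T3}.

Now let $m_2=m_4$, and define $\zeta\ge0$ by $\int h\,p'=\frac12\zeta^2$.
Then $\tu=T_2-\frac12\zeta^2$ by \eqref{eq:parts}.
Fix $t$ and put $\theta\coloneqq h(t)-Q+q(t)$.
The function $h+m=1-c$ is nondecreasing, so
\[
h(s)\ge\theta-\bigl(p(s)-p(t)\bigr)\qquad\text{for }t\le s\le\tfrac12 .
\]
At $s=\frac12$ this says that $P-p(t)\ge\theta$.
Consequently
\[
\tfrac12\zeta^2\ge\int_t^{1/2}\bigl(\theta-p(s)+p(t)\bigr)_+\,p'(s)\de s=\tfrac12\theta_+^2 .
\]
Thus $h\le\zeta+Q-q$ everywhere, and
\[
\tfrac12H^2=\int h\,p'+\int h\,q'\le\tfrac12\zeta^2+\zeta Q+\tfrac12Q^2=\tfrac12(\zeta+Q)^2 .
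\]
It follows that $\zeta\ge(H-Q)_+$, that is, $\tu\le T_4$.
\end{proof}

\begin{lemma}[Cases of equality]\label{lem:equality}
Let an admissible quadruple satisfy $m_1=m_3$ and $m_2\ge m_4$, and suppose that $p'+m_2'=2$ wherever $m_2>m_4$.
\begin{enumerate}
\item[(i)] If $m_4\,r=0$, then $\tu=T_1$.
\item[(ii)] If $h_1\,p'=0$, then $\tu=T_2$.
\item[(iii)] If $m_2=\frac12Q$ wherever $p'>0$, then $\tu=T_3$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $e\coloneqq m_2-m_4$.
Where $e>0$ we have $m_1'=m_3'\le1$, and hence $w_2=p'=r-e'$.
Therefore $E_4=0$ and $E_2=2\int e\,p'=2\int e\,r$.
Since $q-e=2m_4$ and $h-2e=4h_1$, equation \eqref{eq:parts} yields
\[
\tu=T_1-4\int m_4\,r=T_2-4\int h_1\,p' .
\]
This proves (i) and (ii).
In case (iii) we have $4h_1=4t-2p-2Q$ wherever $p'>0$, and \eqref{eq:T3} applies.
\end{proof}

\begin{proposition}[Realizing the bound $U_s$]\label{prop:Us}
Every triple $(\beta,\phi,\gamma)$ satisfying \eqref{eq:hexagon} belongs to an admissible quadruple with $m_1=m_3$, $m_2=m_4$ and $\tu=U_s$.
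\end{proposition}

\begin{proof}
We keep $P$, $Q$ and $H$ fixed, so that $F+G$ is fixed, and let $F$ vary.
Take $x\in[0,P]$ and $y\in[0,1-H]$.
Define $m$ by moving to the left from $m(\frac12)=1$: it first drops by $y$ with slope $2$, then drops by $H$ with slope $4$, then stays constant on an interval of length $\frac14H$, and from there on equals $2t$.
Write $s=1-m(t)$, let $q(t)$ be the length of $[x,x+Q]\cap[s,1]$, and put
\[
p\coloneqq m-q,\qquad m_1=m_3\coloneqq\tfrac12p,\qquad m_2=m_4\coloneqq\tfrac12q .
\]
This quadruple is admissible, because $p$ and $q$ are nondecreasing, $m\le2t$ and $m'\le4$.
It has $q(\frac12)=Q$.

Let $\eta(s)\coloneqq s-y$ on $[y,y+H]$ and $\eta(s)\coloneqq0$ elsewhere, and let $S\coloneqq\II\setminus[x,x+Q]$.
Where $m'>0$ we have $h=\eta(s)$, $c=s-\eta(s)$ and $2-4t=2s-\eta(s)$.
Hence $\int h\,m'=\frac12H^2$, as required.
Since $F=\int(2-4t)\,p'$ and $G=\int(2-4t)\,q'$, we also get
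\[
F=\int_S(2s-\eta)\de s,\qquad G=\int_x^{x+Q}(2s-\eta)\de s,\qquad \tu=T_2-\int_S\eta\de s .
\]
Put $z_0\coloneqq(H-Q)_+$, so that $0\le P-z_0\le1-H$, and move $(x,y)$ along the polygonal path
\begin{equation}\label{eq:path}
(P,0)\longrightarrow(P,P-z_0)\longrightarrow(z_0,0)\longrightarrow(0,0).
\end{equation}
On the first segment $x=P$, so $\tu=T_3$ by Lemma~\ref{lem:equality}(iii).
On the second segment $x=y+z_0$ and $x+Q\ge y+H$, so $\int_S\eta\de s=\frac12z_0^2$ and $\tu=T_4$.
The third segment is present only if $z_0>0$.
On it $y=0$ and $[x,x+Q]\subseteq[0,H]$, so $c\,q'=0$ and $\tu=T_1$.
In view of Lemma~\ref{lem:upper}, we have $\tu=U_s$ along the whole path.

At the start of the path $F=\max\{\frac12P^2,P^2-\frac12H^2\}$, and at its end $G=\max\{\frac12Q^2,Q^2-\frac12H^2\}$.
By \eqref{eq:hexagon}, these numbers are lower bounds for the prescribed values of $F$ and $G$, respectively.
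Since $F+G$ is constant and $F$ is continuous along the path, the prescribed values are attained.
\end{proof}

To reach the larger bound $U$ we replace the second segment of \eqref{eq:path} by a path on which $m_2$ and $m_4$ may differ.

\begin{proposition}[Realizing the bound $U$]\label{prop:U}
Every triple $(\beta,\phi,\gamma)$ satisfying \eqref{eq:hexagon} belongs to an admissible quadruple with $m_1=m_3$ and $\tu=U$.
\end{proposition}

\begin{proof}
If $H\le Q$, then $U=U_s$ and Proposition~\ref{prop:Us} applies.
If $Q=0$, the quadruple from that proposition has $\tu=T_3$ by Lemma~\ref{lem:equality}(iii), and hence $\tu=U$ by Lemma~\ref{lem:upper}.
So assume that $H>Q>0$.

Let $y,z,\lambda\ge0$ satisfy $y+z+\lambda\le P$, and put $\kappa\coloneqq\min\{\lambda,\frac12Q\}$.
Divide $[0,\frac12]$ into eight possibly degenerate intervals, numbered from right to left.
Define a quadruple by $m_i(0)=0$ and the constant slopes in the following table.
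The last two columns give the resulting values at the left endpoint of each interval.
\[
\begin{array}{c|c|ccc|cc}
 &\text{length}&m_1'=m_3'&m_2'&m_4'&4h_1&h\\\hline
1&y/2&1&0&0&0&0\\
2&z/4&2&0&0&z&z\\
3&\kappa/2&1&0&2&z&z+2\kappa\\
4&(\lambda-\kappa)/2&1&0&0&z&z+2\kappa\\
5&(Q-2\kappa)/4&0&2&2&z+Q-2\kappa&z+Q\\
6&\kappa/2&0&2&0&z+Q&z+Q\\
7&(z+Q)/4&0&0&0&0&0\\
8&(P-y-z-\lambda)/2&1&0&0&0&0
\end{array}
\]
We have $m_1(\frac12)=\frac12P$ and $m_2(\frac12)=m_4(\frac12)=\frac12Q$, and every row satisfies (A2).
The function $2(m_2-m_4)=h-4h_1$ is nonnegative, so $0\le h_1=h_2\le h_3=h_4$ and (A1) holds.
This function can be positive only on the intervals 3 to 6, where $p'+m_2'=2$.
Lemma~\ref{lem:equality} therefore applies.

Interval 4 is nondegenerate only if $2\kappa=Q$.
Thus $m_4=0$ almost everywhere on the intervals 4, 6, 7 and 8, while $r=0$ on the intervals 2, 3 and 5.
The three parts of Lemma~\ref{lem:equality} now give
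\begin{equation}\label{eq:tight}
\tu=T_1\ \text{ if }y=0,\qquad \tu=T_2\ \text{ if }z=0,\qquad \tu=T_3\ \text{ if }y+z+\lambda=P .
\end{equation}
The intervals 2, 3 and 5 together contribute $\frac12(z+Q)^2$ to $\int h\,m'$, and the intervals 4 and 6 contribute $\lambda(z+Q)$.
So the quadruple has the prescribed value of $H$ if
\[
0\le z\le z_0=H-Q\qquad\text{and}\qquad\lambda=\lambda(z)\coloneqq\frac{H^2-(z+Q)^2}{2(z+Q)} .
\]
For $z=z_0$ we have $\lambda=0$, and the quadruple is the one from Proposition~\ref{prop:Us} with $x=y+z_0$.

Let $z_1$ be the least number in $[0,z_0]$ such that $z+\lambda(z)\le P$ for all $z\in[z_1,z_0]$.
Then $z_1=0$ or $z_1+\lambda(z_1)=P$.
First decrease $z$ from $z_0$ to $z_1$ with $y=P-z-\lambda(z)$.
Next decrease $y$ to $0$, which involves a change only if $z_1=0$.
Finally increase $z$ to $z_0$ with $y=0$.
This continuous path joins the endpoints of the second segment of \eqref{eq:path}, and one of the conditions in \eqref{eq:tight} holds at each of its points.
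After inserting it in place of that segment, we have $\tu\in\{T_1,T_2,T_3\}$, and hence $\tu=U$, along the whole path.
The last paragraph of the preceding proof finishes the argument.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Exchangeable copulas have $m_2=m_4$, and radially symmetric copulas have $m_2=m_4$ and $m_1=m_3$.
The conditions are therefore necessary by Theorem~\ref{thm:main}, Lemma~\ref{lem:upper} and \eqref{eq:reflection}.

Conversely, fix $(\beta,\phi,\gamma)$ satisfying \eqref{eq:hexagon}.
By Propositions~\ref{prop:Us} and~\ref{prop:U} and Theorem~\ref{thm:main}, the value $U$ is attained by a copula with these three coefficients, and $U_s$ by one that is also exchangeable and radially symmetric.
Now apply the two propositions to the reflected triple and reflect back.
This gives a quadruple with $m_2=m_4$ and $\tl=L$, and a quadruple with $m_2=m_4$, $m_1=m_3$ and $\tl=L_s$.
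Thus $L$ is attained by an exchangeable copula and $L_s$ by a copula with both symmetries.
Convex combinations preserve $\beta$, $\phi$, $\gamma$ and common symmetries, and they supply all intermediate values of $\tau$.
\end{proof}

\begin{corollary}[Symmetry and convexity]\label{cor:convex}
The region in Theorem~\ref{thm:four}\textup{(a)} is convex.
The regions in \textup{(b)} and \textup{(c)} are strictly smaller and not convex.
\end{corollary}

\begin{proof}
The quantities $P,Q,F,G$ are affine in $(\beta,\phi,\gamma)$.
The set \eqref{eq:hexagon} is convex, $U$ is concave and $L$ is convex, which proves the first claim.
The copulas supported on the graphs of $u\mapsto u$ and $u\mapsto u+\frac12\pmod1$ have both symmetries.
They attain $(1,1,1,1)$ and $(-1,-\frac12,-\frac12,0)$, so the midpoint $(0,\frac14,\frac14,\frac12)$ lies in the region in (a).
At this point $Q=\frac12$, $G=\frac14$ and $H=\frac1{\sqrt2}$, so $U_s\le T_4=\frac18+\frac{\sqrt2}4<\frac12$.
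Hence the midpoint lies in neither of the other two regions.
\end{proof}

\begin{remark}\label{rem:source}
The region \eqref{eq:source} is recovered from Theorem~\ref{thm:four}(a) as follows.
In our coordinates it reads $|\beta|\le1$, $\frac12P^2\le F\le1-Q^2$ and $2F-1\le\tau\le F$, and these inequalities are among those in (a).
Given such $\beta$ and $F$, the least value of $G$ allowed by \eqref{eq:hexagon} is $\max\{\frac12Q^2,\frac12-F\}$, and there $U=F$.
The largest value is $\min\{1-P^2,1-F\}$, and there $L=2F-1$.
By convexity every $\tau\in[2F-1,F]$ is attained.
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The results measure how much the two diagonals reveal about Kendall's tau.
When $\beta$ and $\phi$ are known, \eqref{eq:source} leaves an interval of length up to $1$.
When $\gamma$ is known as well, the largest length is $\frac23$.
Indeed,
\[
U-L\le\tfrac23F+\tfrac13(1-2G)+\tfrac23G+\tfrac13(1-2F)=\tfrac23,
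\]
with equality at $\beta=\phi=\gamma=0$.
When both sections are known, the largest length is $\frac47$ by Corollary~\ref{cor:width}, so no further coefficient computed from the two sections can bring the worst case below this value.

At the values $\beta=\phi=\gamma=0$ of the independence copula, the sharp bound on $|\tau|$ is $\frac13$ over all copulas and $\frac1{\sqrt6}-\frac18\approx0.283$ over radially symmetric copulas.
Prescribing the two sections of $\Pi$ lowers it to $\frac16$, see Example~\ref{ex:product}.

We leave two questions open.
The first is the joint range of Kendall's tau and Spearman's rho for prescribed sections.
The second is whether Lemma~\ref{lem:tau} has an analogue that gives sharp bounds for copulas in three or more dimensions.

\begin{thebibliography}{99}

\bibitem{AmEtAl}
E.~de Amo, H.~De Meyer, M.~D\'{\i}az Carrillo and J.~Fern\'andez S\'anchez,
\emph{Characterization of copulas with given diagonal and opposite diagonal sections},
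Fuzzy Sets and Systems \textbf{284} (2016), 63--77.

\bibitem{AnRo}
J.~Ansari and M.~Rockel,
\emph{The exact Spearman rho-footrule region via optimal transport with applications to finite rankings, mixability, and Chatterjee's rank correlation},
arXiv:2608.20176 (2026).

\bibitem{AnRoSt}
J.~Ansari, M.~Rockel and S.~Steinma{\ss}l,
\emph{The exact region determined by Spearman's rho and Gini's gamma},
arXiv:2609.19890 (2026).

\bibitem{Bian}
P.~Biane,
\emph{Permutations suivant le type d'exc\'edance et le nombre d'inversions et interpr\'etation combinatoire d'une fraction continue de Heine},
European J. Combin. \textbf{14} (1993), 277--284.

\bibitem{DeDeUb}
B.~De Baets, H.~De Meyer and M.~\'Ubeda-Flores,
\emph{Constructing copulas with given diagonal and opposite diagonal sections},
Comm. Statist. Theory Methods \textbf{40} (2011), 828--843.

\bibitem{FeEtAl}
L.~Ferbar Tratar, D.~Kokol Bukov\v{s}ek, B.~Moj\v{s}kerc, J.~I.~Orenday Lares, M.~Rockel and N.~Stopar,
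\emph{The exact region determined by Blomqvist's beta, Spearman's footrule and Kendall's tau},
arXiv:2607.12841 (2026).

\bibitem{FeUb}
J.~Fern\'andez-S\'anchez and M.~\'Ubeda-Flores,
\emph{Copulas with given track and opposite track sections: Solution to a problem on diagonals},
Fuzzy Sets and Systems \textbf{308} (2017), 133--137.

\bibitem{FrNe}
G.~A.~Fredricks and R.~B.~Nelsen,
\emph{The Bertino family of copulas},
in: Distributions with Given Marginals and Statistical Modelling, Kluwer, Dordrecht, 2002, 81--91.

\bibitem{GaMc}
W.~Gangbo and R.~J.~McCann,
\emph{The geometry of optimal transportation},
Acta Math. \textbf{177} (1996), 113--161.

\bibitem{KoLaMoSt}
D.~Kokol Bukov\v{s}ek, P.~Lazi\'c, B.~Moj\v{s}kerc and N.~Stopar,
\emph{The exact region determined by Spearman's footrule, Gini's gamma and Kendall's tau},
arXiv:2601.07993 (2026).

\bibitem{KoMo}
D.~Kokol Bukov\v{s}ek and B.~Moj\v{s}kerc,
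\emph{The exact region determined by Blomqvist's beta, Spearman's footrule and Gini's gamma},
J. Comput. Appl. Math. (2026).

\bibitem{KoSt}
D.~Kokol Bukov\v{s}ek and N.~Stopar,
\emph{On the exact regions determined by Kendall's tau and other concordance measures},
Mediterr. J. Math. \textbf{20} (2023), Paper No.~147.

\bibitem{Nels}
R.~B.~Nelsen,
\emph{An Introduction to Copulas}, 2nd ed., Springer, New York, 2006.

\bibitem{NeFr}
R.~B.~Nelsen and G.~A.~Fredricks,
\emph{Diagonal copulas},
in: Distributions with Given Marginals and Moment Problems, Kluwer, Dordrecht, 1997, 121--128.

\bibitem{ScPaTr}
M.~Schreyer, R.~Paulin and W.~Trutschnig,
\emph{On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$},
J. R. Stat. Soc. Ser. B \textbf{79} (2017), 613--633.

\end{thebibliography}

\end{document}
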